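# How Far Can Adversarial Training Be Improved? Sharp Lower Bounds in the Gaussian Teacher–Student Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanner, Vilucchio, Loureiro and Krzakala computed the errors of adversarially trained linear classifiers on structured Gaussian data with a probit teacher. We determine how much any other classifier can gain over them. For every dimension, covariance, noise level and symmetric convex attack set, every measurable classifier has adversarial error at least $c_\star=0.8226\ldots$ times that of the best linear one. The constant is optimal. Tuned adversarial training with unlimited noisy data satisfies the same bound. More precisely, we find the largest possible gap at each error level, and show that two blocks of features suffice to realise it. In high dimension the same constant bounds the advantage of arbitrary learners over linear ones at every sample size. By contrast, the uniform defence can lose the fourth root of the attack's condition number, and this rate is tight for block models.

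## 1 INTRODUCTION

Tanner et al. [12] introduced the Block Feature Model to study how the geometries of data, attack and defence interact. Their formulas give the adversarial error of a trained linear classifier exactly. They leave open how much of that error is unavoidable.

Without an attack, the best classifier in this model is linear. Under attack this can fail, because the optimal boundary solves an anisotropic isoperimetric problem. The errors predicted by the theory could therefore be artefacts of the linear class, the convex loss or the training procedure.

We bound these three effects together. Our **main contributions** are the following.

- We prove that no classifier removes more than $17.8\%$ of the adversarial error left by tuned adversarial training with the correct geometry. The exact constant is sharp already for one block of features.
- We determine the worst-case gap at every error level. For small errors it is about $9.5\%$, and it comes from a nonlinear boundary in a two-block model.
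- We extend the constant to all learning algorithms, uniformly in the sample size.
- We exhibit two unbounded gaps: for the uniform defence, with a tight rate, and for the trade-off between accuracy and robustness.

Section 2 fixes the model and Section 3 states the sharp bounds. Section 4 treats finite samples, and Section 5 gives the unbounded gaps. All proofs are in the Supplementary Materials.

### Related works

**Optimal robust classifiers —** For a balanced mixture of two Gaussians with common covariance, Bhagoji et al. [2] proved that a linear classifier is exactly optimal against every norm attack; see also [4, 5]. Their proof projects the class mean on the attack set and attacks along the resulting vector. We borrow this idea. Their coupling by translation does not apply here, since our classes are skew-normal and are not translates of each other.

For teacher models with squared loss and Euclidean attacks, Mousavi-Hosseini et al. [9] reduce the optimal predictor to the teacher's subspace under an independence assumption. Morris et al. [8] bound the distance from adversarial classifiers to the Bayes classifier in terms of the budget. Lange et al. [7] learn classifiers robust to Euclidean attacks on standard Gaussian data, with a constant-factor loss in boundary volume. We know of no published sharp comparison between linear and arbitrary classifiers in the probit model.

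**Linear models —** The exact asymptotics of [12, 13, 14] concern linear estimators only. In regression, Dohmatob and Scetbon [6] show that a proximal shrinkage of the teacher is optimal among linear predictors, up to constants. A similar path of estimators appears in our proof.

## 2 SETTING SPECIFICATION

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The data are
$$x\sim\mathcal N(0,\Sigma_x),\qquad y=\operatorname{sign}(\theta_0^\top x+\tau\xi),$$
where $\Sigma_x\succ0$, $\theta_0\ne0$, $\tau\ge0$, and $\xi$ is an independent standard normal. We set $\operatorname{sign}(0)=1$.

An *attack set* is a compact convex set $K=-K\subset\mathbb R^d$. Its support function is $h_K(\theta)=\max_{\delta\in K}\theta^\top\delta$. For a Borel classifier $f$, define
$$E_{\rm gen}(f)=\mathbb P(f(x)\neq y),\qquad E_{\rm adv}(f)=\mathbb P(\exists\,\delta\in K: f(x+\delta)\ne y).$$
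The second event is analytic, hence Lebesgue measurable. We identify $\theta$ with the classifier $\operatorname{sign}(\theta^\top x)$, and put
$$E_\star=\inf_f E_{\rm adv}(f),\qquad E_{\rm lin}=\inf_{\theta\in\mathbb R^d}E_{\rm adv}(\theta).$$
The vector $\theta=0$ is allowed and has error $1/2$.

### 2.1 Adversarial Training

Let $\tau>0$ and $\ell(s)=\log(1+e^{-s})$. Given a compact convex symmetric *defence set* $K'$, adversarial training with unlimited data returns
$$\theta(\varepsilon)=\arg\min_\theta\ \mathbb E\,\ell\big(y\,\theta^\top x-\varepsilon h_{K'}(\theta)\big).$$
This is the population version of the objective in [12]. Its tuned error is
$$E_{\rm AT}(K')=\inf_{\varepsilon>0}E_{\rm adv}(\theta(\varepsilon)),\qquad E_{\rm AT}=E_{\rm AT}(K).$$
Clearly $E_\star\le E_{\rm lin}\le E_{\rm AT}$.

### 2.2 Block Feature Data Model

In [12] the sets are ellipsoids, with $h_K(\theta)=\varepsilon_g\sqrt{\theta^\top\Sigma_\upsilon\theta}$ and $h_{K'}(\theta)=\sqrt{\theta^\top\Sigma_\delta\theta}$. In the *Block Feature Model* (BFM), the matrices $\Sigma_x,\Sigma_\upsilon,\Sigma_\delta$ are positive, diagonal and constant on each block of coordinates. The *uniform defence* is $\Sigma_\delta=I$.

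## 3 MAIN TECHNICAL RESULTS: SHARP LOWER BOUNDS

Define
$$z_\star=\Phi^{-1}(3/4),\qquad c_\star=2\Phi(2z_\star)-1=0.8226\ldots,\qquad 1/c_\star=1.2155\ldots$$

**Theorem 3.1.** *In every model of Section 2, we have $E_\star\ge c_\star E_{\rm lin}$. If $\tau>0$, then also*
$$E_\star\ge c_\star E_{\rm AT}.$$
*Neither inequality holds with a larger constant, even for a BFM with one block.*

We deduce this from a description of the worst case at each error level. For $\omega\in(0,\pi)$, let
$$F(\omega,h)=\frac\omega\pi+2\int_0^h\phi(\nu)\,\Phi(\nu\cot\omega)\,d\nu, \tag{1}$$
extended by continuity, so that $F(0,h)=2\Phi(h)-1$ for $h\geq 0$. This is the error formula of [12, Theorem 3.1] in angular form.

For $a>0$ and $b\ge0$, write $(a,b)=(r\sin\beta,r\cos\beta)$ with $\beta\in(0,\pi/2]$. Set
$$B(a,b)=4a\int_0^1\phi(2a\nu)\,\bar\Phi(2b\nu)\,d\nu,\qquad D(a,b)=\min_{0\le\omega\le\beta}F\big(\omega,\,r\sin(\beta-\omega)\big). \tag{2}$$
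These are the values of $E_\star$ and $E_{\rm lin}$ for white noiseless data and an attack segment $[-v,v]$. Here $v$ has component $a$ along the teacher and $b$ orthogonal to it.

**Theorem 3.2.** *For $0<\eta\le1/2$, let $\Lambda=\max(\Lambda_1,\Lambda_2)$, where*
$$\Lambda_1(\eta)=\min\Big\{\tfrac12,\ 2\Phi\big(\tfrac12\Phi^{-1}(\tfrac12+\eta)\big)-1\Big\},\qquad \Lambda_2(\eta)=\sup_{B(a,b)\le\eta}D(a,b).$$
*Then, with suprema over all models of Section 2,*
$$\sup\{E_{\rm lin}:E_\star\le\eta\}=\sup\{E_{\rm AT}:E_\star\le\eta,\ \tau>0\}=\Lambda(\eta).$$
*The value $\Lambda_1$ is approached by one-block BFMs, and $\Lambda_2$ by two-block BFMs.*

The proof follows the trained classifier as $\varepsilon$ varies, together with its worst perturbation $v$. We look for a point where the classifier is the best linear response to the segment $[-v,v]$. Against a segment, the optimum over all classifiers can be computed line by line. If no such point exists, an end of the path gives the bound. Details are in Appendices A and B.

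**Proposition 3.3.** *As $\eta\to0$,*
$$\frac{\Lambda(\eta)}\eta\ \longrightarrow\ \kappa_0=\max_{p\ge0}\ \frac{\phi(p)}{\int_0^{2\phi(p)/\Phi(p)}\bar\Phi(\nu)\,d\nu}.$$
*The limit is unchanged if linear classifiers may have an intercept.*

Taking $p=1/2$ shows that $\kappa_0>1.105$. Numerically, $\kappa_0\approx1.1054$.

The two extremal families work differently. With one block, the gain comes from shifting the boundary so that one class is fully protected. With two blocks, the extremal classifier is
$$f(x)=\operatorname{sign}\big(x_1+x_2\cot\beta+r\operatorname{sign}(x_2)\big). \tag{3}$$
Here $x_1$ can be attacked with strength $r$, and the robust feature $x_2$ decides which class to protect.

## 4 LOWER BOUNDS AT FINITE SAMPLE COMPLEXITY

Now draw $\theta_0\sim\mathcal N(0,\Sigma_\theta)$ with $\Sigma_\theta\succ0$. A learner knows $\Sigma_x,\Sigma_\theta,\tau,K$ and sees a set $\mathcal D$ of $n$ independent examples. Let
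$$\Gamma=\Sigma_x^{1/2}\Sigma_\theta\Sigma_x^{1/2},\qquad d_{\rm eff}=\operatorname{tr}\Gamma/\|\Gamma\|_{\rm op}.$$

**Theorem 4.1.** *For every $n$ there is a linear classifier $\hat\theta(\mathcal D)$ such that every learned classifier $\hat f(\mathcal D)$ satisfies*
$$\mathbb E\,E_{\rm adv}(\hat f)\ \ge\ c_\star\,\mathbb E\,E_{\rm adv}(\hat\theta)-3\,d_{\rm eff}^{-1/8}.$$
*In the limit $d\to\infty$ with $n/d=\alpha$, no larger constant is valid for all $\alpha$.*

In a BFM with fixed block parameters, including those of $\Sigma_\theta$, the dimension $d_{\rm eff}$ is of order $d$. The remainder therefore vanishes in the regime of [12].

The proof (Appendix C) shows that the posterior predictive law is close to a probit model. This is familiar in the proportional limit [1], and we give a short bound that is uniform in $n$. The estimator $\hat\theta$ is a shrunken posterior mean. We do not claim that the empirical risk minimiser satisfies this bound at finite $\alpha$.

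## 5 ADDITIONAL EXPLORATIONS

**The price of the uniform defence.** Tanner et al. find that the uniform defence performs well against isotropic attacks. Theorem 3.1 confirms this against every competitor and for every covariance, since then $K'$ is a multiple of $K$. The next result shows how the guarantee degrades for other attacks.

**Proposition 5.1.** *In a BFM with $\tau>0$, let $\chi$ be the condition number of $\Sigma_\delta^{-1}\Sigma_\upsilon$. Then*
$$E_{\rm AT}(K')\le 9\,\chi^{1/4}E_\star .$$
*For every $\chi\ge1$, some two-block model with the uniform defence has $E_{\rm AT}(K')\ge\frac13\chi^{1/4}E_\star$.*

**The trade-off curve.** Theorem 3.1 concerns the smallest adversarial error. It has no analogue under a constraint on clean accuracy. Nakkiran [10] observed, on other distributions, that a trade-off can be caused by the hypothesis class. The same happens inside the BFM.

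**Proposition 5.2.** *For every $\eta\in(0,1)$, there are a noiseless two-block model and a classifier $f$ with $E_{\rm adv}(f)\le\eta$ such that every linear $\theta$ satisfies*
$$E_{\rm gen}(\theta)\ge E_{\rm gen}(f)/\eta\qquad\text{or}\qquad E_{\rm adv}(\theta)\ge1-\eta.$$

Both propositions are proved in Appendix D.

# Supplementary Materials

Appendix A proves Theorem 3.2. Appendix B derives the constants of Theorem 3.1 and Proposition 3.3. Appendix C proves Theorem 4.1, and Appendix D proves the results of Section 5. Throughout, $G$ and $G'$ are independent standard normals.

## A THE WORST-CASE GAP

### A.1 Reformulation of the problem

After a linear change of coordinates and a rescaling of $(\theta_0,\tau)$, we may assume $\Sigma_x=I$ and $\|\theta_0\|^2+\tau^2=1$. We treat the noise as one more feature, which the attacker controls completely:
$$z=(x,\xi),\qquad \mathbf e=(\theta_0,\tau),\qquad \tilde K=K\times\mathbb R.$$
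Then $z$ is standard Gaussian and $y=\operatorname{sign}(\mathbf e^\top z)$. A classifier of $x$ has the same error under $\tilde K$ as under $K$. We identify $\theta$ with $(\theta,0)$. The *coordinates* of a vector $v\in\mathbb R^{d+1}$ are $a=\mathbf e^\top v$ and $b=\|v-a\mathbf e\|$.

Let $\theta$ be a unit vector at angle $\omega$ from $\mathbf e$. Its margin $y\theta^\top z$ has the law of $|G'|\cos\omega+G\sin\omega$, whose density is $2\phi(\nu)\Phi(\nu\cot\omega)$. Hence
$$E_{\rm adv}(\theta)=F(\omega,h_K(\theta)). \tag{4}$$
Differentiating (1), with $p=h\cot\omega$, gives
$$\partial_hF=2\phi(h)\Phi(p),\qquad \partial_\omega F=2\phi(h)\phi(p). \tag{5}$$

Put $\lambda=\phi/\Phi$ and $s(p)=-\lambda'(p)=\lambda(p)(p+\lambda(p))$. Sampford's inequalities [11] state that
$$0<s<1,\qquad s'=-\lambda\big[(p+\lambda)^2-(1-s)\big]<0. \tag{6}$$
Write $r_0=\lambda(0)=\sqrt{2/\pi}$, so that $s(0)=r_0^2$.

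### A.2 Attacks along a segment

**Lemma A.1.** *If $v\in\tilde K$ has coordinates $(a,b)$ with $a>0$, then $E_\star\ge B(a,b)$.*

*Proof.* Fix a classifier and condition on the component of $z$ orthogonal to $v$. On the resulting line, the position $G$ is standard normal. The label is $\operatorname{sign}(G-U)$, where $U=-G'\cot\beta$ is determined by the conditioning.

Call a point *safe* if it is correctly classified under every perturbation in $[-v,v]$. Two safe points with opposite labels are more than $2r$ apart, since otherwise both reach their midpoint. So some closed interval of length $2r$ containing $U$ is almost entirely unsafe.

The centre of this interval is within $|U|+r$ of the origin. Its mass is therefore at least $\Phi(|U|+2r)-\Phi(|U|)$. Averaging over lines, the error is at least
$$\mathbb P\big(0\le G\sin\beta-|G'|\cos\beta\le2a\big)=2\int_0^{2a}\phi(\nu)\bar\Phi(\nu\cot\beta)\,d\nu=B(a,b).\qquad\square$$

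For fixed $(a,b)$, let $L(\omega)=F(\omega,r\sin(\beta-\omega))$ on $[0,\beta]$.

**Lemma A.2.** *The function $L$ has a unique minimiser $\omega^*$, which is continuous in $(a,b)$. Moreover $L$ decreases on $[0,\omega^*]$, and $L'\le1/\pi$. If $r\ge r_0$, then $\omega^*=\beta$. If $r<r_0$, then $\omega^*\in(0,\beta)$, and $\omega^*$ is smooth in $(a,b)$ up to $b=0$.*

*Proof.* For $0<\omega<\beta$, set
$$h=r\sin(\beta-\omega),\quad q=r\cos(\beta-\omega),\quad p=h\cot\omega,\quad u=h/\sin\omega.$$
Then
$$u^2=p^2+h^2,\qquad r^2=h^2+q^2,\qquad a=\frac{(p+q)h}{u},\qquad b=\frac{pq-h^2}{u}. \tag{7}$$
In particular $h^2\le pq$. The derivatives in $\omega$ are $h'=-q$, $q'=h$ and $p'=-(pq+u^2)/h$. By (5),
$$L'=2\phi(h)\Phi(p)\,N,\qquad N=\lambda(p)-q.$$
Thus $L'\le2\phi(h)\phi(p)\le1/\pi$.

At a zero of $N$ we have $s(p)=q(p+q)$, so (6) gives
$$hN'=pq(p+q)^2-h^2(1-s)\ge pq\big[(p+q)^2-(1-s)\big]>0.$$
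Hence $N$ has at most one zero. At that zero we also have
$$r^2\le q(p+q)=s(p)<r_0^2. \tag{8}$$

As $\omega\downarrow0$, we have $p\sim a/\omega$ and $q\ge a\sin\omega$, so $N<0$. As $\omega\uparrow\beta$, we have $N\to r_0-r$. So $N$ changes sign exactly once if $r<r_0$. By (8), it stays negative if $r\ge r_0$.

Continuity of $\omega^*$ follows from uniqueness. Smoothness follows from $N'>0$ and the implicit function theorem. $\square$

### A.3 The path of adversarial training

Let $\Pi_C$ be the Euclidean projection on a closed convex set $C$.

**Lemma A.3.** *For $\tau>0$, the families $\{\theta(\varepsilon):\varepsilon>0\}$ and $\{t\theta_0-\Pi_{K'}(t\theta_0):t>0\}$ define the same classifiers.*

*Proof.* The vector $Z=yx$ has density $2\Phi(\theta_0^\top\cdot/\tau)>0$ with respect to the standard Gaussian. The objective is strictly convex, equals $\log2$ at the origin, and is at least $\mathbb E(\theta^\top Z)_-\ge\text{const}\cdot\|\theta\|$. So the minimiser $\theta=\theta(\varepsilon)$ is unique, bounded uniformly in $\varepsilon$, and continuous in $\varepsilon$.

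Write $\zeta=\varepsilon h_{K'}(\theta)$ and define the positive numbers
$$V=\mathbb E\,\ell''(\theta^\top Z-\zeta),\quad c=-\mathbb E\,\ell'(\theta^\top Z-\zeta),\quad m=-\tfrac2\tau\mathbb E\big[\ell'(\theta^\top x-\zeta)\,\phi(\theta_0^\top x/\tau)\big].$$
Gaussian integration by parts gives $\mathbb E[\ell'(\theta^\top Z-\zeta)Z]=V\theta-m\theta_0$. The optimality condition is therefore
$$m\theta_0-\varepsilon c\,v=V\theta\quad\text{for some }v\in K'\text{ with }\theta^\top v=h_{K'}(\theta).$$
Set $t=m/(\varepsilon c)$. Then $t\theta_0-v$ is a positive multiple of $\theta$, and it lies in the normal cone of $K'$ at $v$. Thus $v=\Pi_{K'}(t\theta_0)$.

The map $\varepsilon\mapsto t$ is continuous. As $\varepsilon\to0$, the number $m$ stays bounded below and $c\le1$, so $t\to\infty$. As $\varepsilon\to\infty$, we have $m\le2\phi(0)/\tau$, while $c\ge-\mathbb E\,\ell'(\theta^\top Z)$ stays bounded below. So $t\to0$, and every $t>0$ occurs. $\square$

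### A.4 Upper bound in Theorem 3.2

For any $\tau\ge0$, define
$$v_t=\Pi_{\tilde K}(t\mathbf e),\qquad w_t=t\mathbf e-v_t=\big(t\theta_0-\Pi_K(t\theta_0),\,0\big).$$
By Lemma A.3, it suffices to prove that $E_\star\le\eta$ implies
$$\inf_{t>0}E_{\rm adv}(w_t)\le\Lambda(\eta). \tag{9}$$

Let $a_0=\max\{a:a\mathbf e\in\tilde K\}<\infty$. Then $w_t=0$ exactly when $t\le a_0$. The projection property gives $h_K(w_t)=w_t^\top v_t\ge0$. If some $v_t$ vanishes, then $w_t=t\mathbf e$ has error zero, so assume that none does.

For $t>a_0$, let $(a_t,b_t)$ be the coordinates of $v_t$, with associated $r_t,\beta_t,\omega_t^*$. The inequality $w_t^\top v_t\ge0$ reads $ta_t\ge r_t^2$, which gives $0<a_t<t$. The angle between $w_t$ and $\mathbf e$ is $\omega_t=\arctan\frac{b_t}{t-a_t}$, and
$$0\le h_K(w_t)/\|w_t\|=r_t\sin(\beta_t-\omega_t).$$
Thus $\omega_t\le\beta_t$. By (4), $E_{\rm adv}(w_t)=L(\omega_t)$, where $L$ is taken at $(a_t,b_t)$.

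The function $\omega_t-\omega_t^*$ is continuous on $(a_0,\infty)$, so one of three cases holds.

1. *It vanishes at some $t$.* Then $E_{\rm adv}(w_t)=D(a_t,b_t)$. Lemma A.1 gives $B(a_t,b_t)\le\eta$, so the error is at most $\Lambda_2(\eta)$.

2. *It is always positive.* Then $\omega_t^*<\beta_t$, so $r_t<r_0$. Hence $\omega_t\to0$ as $t\to\infty$. Since $L'\le1/\pi$, we have $E_{\rm adv}(w_t)\le\Lambda_2(\eta)+\omega_t/\pi$.

3. *It is always negative.* Then $E_{\rm adv}(w_t)\le L(0)\le2\Phi(t)-1$, so the infimum is at most $2\Phi(a_0)-1$. If $a_0=0$, we are done. Otherwise the path contains the zero vector, and Lemma A.1 gives $\Phi(2a_0)-\frac12=B(a_0,0)\le\eta$. So the infimum is at most $\Lambda_1(\eta)$.

This proves (9). $\square$

### A.5 Extremal models

Take $\Sigma_x=I$, $\|\theta_0\|=1$ and $\tau=0$. Adding noise $\tau$ changes the error of every classifier by at most $\arctan(\tau)/\pi$. Since $E_{\rm AT}\ge E_{\rm lin}$, it suffices to find noiseless models with $E_\star<\eta$ and $E_{\rm lin}$ arbitrarily close to, or above, $\Lambda_i(\eta)$.

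*One block.* Let $K$ be the Euclidean ball of radius $a$. Every $\theta\ne0$ can be attacked on the strip $|\theta^\top x|<a\|\theta\|$. Hence $E_{\rm lin}\ge\min\{\frac12,2\Phi(a)-1\}$. The classifier $\operatorname{sign}(\theta_0^\top x-a)$ has error $\Phi(2a)-\frac12$. Letting this error increase to $\eta$ gives $\Lambda_1(\eta)$.

*Two blocks.* The function $D$ is continuous, and $B$ increases strictly along rays. So it suffices to treat $(a,b)$ with $B(a,b)<\eta$. Take $\theta_0=(\sin\beta,\cos\beta)$, and let $K$ be the ellipse with semi-axes $(r,\sigma)$.

A unit vector at angle $\omega\le\beta$ from $\theta_0$ has $h_K\ge r\sin(\beta-\omega)$, and so has error at least $L(\omega)$. Any other $\theta$, including zero, has error at least $\beta/\pi=L(\beta)$. Thus $E_{\rm lin}\ge D(a,b)$.

Now consider the classifier (3), and put $U=-x_2\cot\beta$. For $\sigma=0$, it is unsafe exactly when $x_1$ lies between $U$ and $U-2r\operatorname{sign}(x_2)$, up to a null set. This event has probability $B(a,b)$, as in Lemma A.1. Away from these endpoints and the line $x_2=0$, safety is unchanged for small $\sigma$. By dominated convergence, $E_\star<\eta$ for small $\sigma>0$.

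The construction extends to blocks of any size by using one coordinate from each. Theorem 3.2 follows. $\square$

## B THE SHARP CONSTANTS

### B.1 A uniform bound for segments

**Lemma B.1.** *$D(a,b)\le1.211\,B(a,b)$ for all $a>0$ and $b\ge0$.*

*Proof.* We show that $H=D-1.211B$ has no positive maximum.

Suppose $r<r_0$. Evaluate $h,q,p,u$ at $\omega^*$, so that $q=\lambda(p)$. Let $\partial_r$ denote the derivative at fixed $\beta$, and $\partial_b$ the derivative at fixed $a$. From (2), (5) and $L'(\omega^*)=0$,
$$\partial_bD=-2\phi(h)\Phi(p)\frac hu,\qquad \partial_bB=-\frac{a(1-e^{-2r^2})}{\pi r^2},$$
$$r\partial_rD=2h\phi(h)\Phi(p),\qquad r\partial_rB=4a\,\phi(2a)\bar\Phi(2b).$$
Using (7), the two ratios are
$$Q_b:=\frac{\partial_bD}{\partial_bB}=\sqrt{2\pi}\,A(p)J(r^2),\qquad A(p)=\frac{\Phi(p)e^{q^2/2}}{p+q},\qquad J(\nu)=\frac{\nu e^{\nu/2}}{2\sinh\nu},$$
$$Q_r:=\frac{\partial_rD}{\partial_rB}=\frac{\Phi(p)e^{2q^2}}{p+q}\cdot\frac{u\,e^{3h^2/2}}{2\bar\Phi(2b)\,e^{2b^2}}.$$
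We will need numerical values only at $p=\frac12$. To five decimals, $\Phi=0.69146$, $\lambda=0.50916$ and $s=0.51382$ there.

*Step 1: if $p\ge\frac12$, then $\partial_bH>0$.* Direct differentiation gives
$$(\log A)'=-\frac{(1-s)^2}{p+q}<0,\qquad (\log J)'=\frac12-\Big(\coth\nu-\frac1\nu\Big)\ge\frac12-\frac\nu3>0\quad(0<\nu<1).$$
By (6) and (8), $r^2\le s(p)\le s(\frac12)$. Hence
$$Q_b\le\sqrt{2\pi}\,A(\tfrac12)\,J(s(\tfrac12))<2.5067\times0.7801\times0.6189<1.211.$$
Since $\partial_bB<0$, the claim follows.

*Step 2: if $p\le\frac12$, then $\partial_rH<0$.* Fix $p$, and view $Q_r$ as a function of $h^2\in(0,pq]$ through (7).

Let $X$ have the law of $G-2b$ given $G>2b$. Its mean is $\kappa=\phi(2b)/\bar\Phi(2b)-2b$, and $\mathbb EX^2=1-2b\kappa$. The density of $X$ decreases on $[0,\infty)$. By Khinchine's representation, $X$ is a uniform variable on $[0,1]$ times an independent variable. Therefore $\mathbb EX^2\ge\frac43\kappa^2$.

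Since $\partial b/\partial(h^2)=-1/u-b/(2u^2)$, we obtain
$$2u^2\,\frac{\partial\log Q_r}{\partial(h^2)}=1-2b\kappa-4\kappa u+3u^2\ \ge\ 3\big(u-\tfrac23\kappa\big)^2\ge0.$$
So $Q_r$ is at most its value at $h^2=pq$, which is
$$\bar Q(p)=\Phi(p)\sqrt{\frac p{p+q}}\ \exp\big(2q^2+\tfrac32pq\big).$$
For $0<p\le\frac12$, we have $0.5<s<0.64$, $q<0.8$ and $p+q>0.79$. Thus
$$(\log\bar Q)'=\frac1{2p}-\frac32ps-\frac{1-s}{2(p+q)}+q\Big(\frac52-4s\Big)\ge1-0.48-0.32-0.05>0.$$
It follows that $Q_r\le\bar Q(\frac12)<0.6915\times0.7039\times2.4606<1.2$, which proves the claim.

*Step 3: conclusion.* We have $0\le D\le2\Phi(a)-1$ and $0\le B\le\Phi(2a)-\frac12$. So $H$ extends continuously by zero to $a=0$.

Let $r_1=\sqrt{s(1/2)}<r_0$. For $r_1\le r<r_0$, inequality (8) forces $p\le\frac12$, so $H$ decreases along rays by Step 2. It also decreases along rays for $r\ge r_0$, where $D=\beta/\pi$. Hence $H$ attains its global maximum in the compact set $r\le r_1$.

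If this maximum were positive, it would occur at a point with $a>0$. We could then increase $H$ by increasing $b$ (Step 1) or by decreasing $r$ (Step 2). This is a contradiction. $\square$

### B.2 Proof of Theorem 3.1

Lemma B.1 gives $\Lambda_2(\eta)\le1.211\eta<\eta/c_\star$.

If $\eta\ge c_\star/2$, then $\Lambda_1(\eta)\le\frac12\le\eta/c_\star$. Otherwise write $\eta=\Phi(2a)-\frac12$ with $a<z_\star$. Then
$$\frac{\Lambda_1(\eta)}\eta=\frac{\int_0^a\phi(\nu)\,d\nu}{\int_0^a\phi(2\nu)\,d\nu}.$$
This increases with $a$, because $\phi(\nu)/\phi(2\nu)$ is increasing. It equals $1/c_\star$ at $a=z_\star$.

So $\Lambda(\eta)\le\eta/c_\star$, with equality at $\eta=c_\star/2$. Theorem 3.2 now gives both the bounds and their sharpness. $\square$

### B.3 Proof of Proposition 3.3

The last display shows that $\Lambda_1(\eta)/\eta\to1$. For $\Lambda_2$, take a sequence with $B\to0$, and pass to a subsequence with $r\to\bar r\in[0,\infty]$.

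If $\bar r=0$, then $B\sim2\phi(0)a$ and $D\le2\phi(0)a$, so $\limsup D/B\le1$.

If $\bar r>0$, we use
$$B=2\sin\beta\int_0^{2r}\phi(\nu\sin\beta)\,\bar\Phi(\nu\cos\beta)\,d\nu.$$
This forces $\beta\to0$ and gives $B/\beta\to2\phi(0)\int_0^{2\bar r}\bar\Phi$. For $\bar r=\infty$ the limit is $1/\pi$. As $D\le\beta/\pi$, again $\limsup D/B\le1$.

Now let $0<\bar r<\infty$. For $\omega,h=O(\beta)$, replacing $\phi(\nu)$ by $\phi(0)$ in (1) gives
$$F(\omega,h)=2\phi(0)\,\mathbb E(h+\omega G)_++O(\beta^3).$$
Writing $\omega=\gamma\beta$, we obtain
$$\frac D\beta\to2\phi(0)\min_{0\le\gamma\le1}\mathbb E\big((1-\gamma)\bar r+\gamma G\big)_+.$$
The expectation is convex in $\gamma$. Its derivative is $\phi(p)-\bar r\Phi(p)$, where $p=(1-\gamma)\bar r/\gamma$. If $\bar r\le r_0$, the minimum occurs at $\lambda(p)=\bar r$ and equals $\phi(p)$. If $\bar r\ge r_0$, it equals $\phi(0)$, and the limit of $D/B$ decreases with $\bar r$.

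Hence $\limsup D/B\le\kappa_0$. For the matching lower bound, fix the maximising $\bar r$ and choose $\beta$ so that $B=\eta$.

Finally, consider $\operatorname{sign}(\theta^\top x+c)$ with $\|\theta\|=1$ and $h=h_K(\theta)$. Since $y$ is independent of $yz$, its error is
$$E=\tfrac12\big[F(\omega,h+c)+F(\omega,h-c)\big].$$
We have $\omega\le2\pi E$, $|\Phi(c)-\frac12|\le E$ and $\Phi(c+h)-\Phi(c-h)\le E$. For small $E$, it follows that $\omega\le\pi/2$ and $h,|c|=O(E)$. The factor $\Phi(\nu\cot\omega)$ is then nondecreasing in $\nu$, so
$$F(\omega,h)-E\le\int_0^{|c|}\big[\phi(h-\nu)-\phi(h+\nu)\big]\,d\nu=O(E^3).$$
Removing the intercept thus costs $O(E^3)$, which does not affect the limit. $\square$

## C FINITE SAMPLES

Assume $\Sigma_x=I$, so that $\theta_0\sim\mathcal N(0,\Gamma)$. For $\|\mu\|\le1$, let $P_\mu$ be the model with teacher $\mu$ and noise $\sqrt{1-\|\mu\|^2}$. Write $m_\mu(x)$ for its conditional mean of $y$. The true model is $P_W$, with $W=\theta_0/\sqrt{\|\theta_0\|^2+\tau^2}$. Set
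$$\bar\mu=\mathbb E[W\mid\mathcal D],\qquad \sigma^2=\|\operatorname{Cov}(W\mid\mathcal D)\|_{\rm op}.$$

**Posterior covariance.** By the Brascamp–Lieb inequality [3], a law with log-concave density relative to $\mathcal N(0,\Gamma)$ has covariance at most $\Gamma$. The probit likelihood is log-concave, also when $\tau=0$. So $\operatorname{Cov}(\theta_0\mid\mathcal D)\preceq\Gamma$.

Put $\rho^2=\operatorname{tr}\Gamma+\tau^2$. Then
$$\|W-\theta_0/\rho\|\le\big|\|\theta_0\|^2-\operatorname{tr}\Gamma\big|/\rho^2.$$
The second moment of the right side is $2\operatorname{tr}(\Gamma^2)/\rho^4\le2/d_{\rm eff}$. Therefore
$$\mathbb E\sigma^2\le2\|\Gamma\|_{\rm op}/\rho^2+2\,\mathbb E\|W-\theta_0/\rho\|^2\le6/d_{\rm eff}.$$

**The predictive law.** Let $\Delta$ be the $L^2$ distance, in $x$, between $\mathbb E[m_W\mid\mathcal D]$ and $m_{\bar\mu}$. The Gaussian arcsine formula gives
$$\mathbb E_x[m_\mu m_{\mu'}]=k(\mu^\top\mu'),\qquad k=\tfrac2\pi\arcsin,\qquad |k(\nu)-k(\nu')|\le\sqrt{2|\nu-\nu'|}.$$
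For an independent posterior copy $W'$ of $W$,
$$\Delta^2=\mathbb E\big[k(W^\top W')-2k(W^\top\bar\mu)+k(\|\bar\mu\|^2)\ \big|\ \mathcal D\big].$$
Both $W^\top(W'-\bar\mu)$ and $(W-\bar\mu)^\top\bar\mu$ have conditional second moment at most $\sigma^2$. Hence $\Delta^2\le2\sqrt{2\sigma}$. By Jensen's inequality,
$$\mathbb E\Delta\le2^{3/4}(6/d_{\rm eff})^{1/8}\le2.2\,d_{\rm eff}^{-1/8}.$$
The predictive law of $(x,y)$ is within $\Delta/2$ of $P_{\bar\mu}$ in total variation. So the posterior mean error of any classifier is within $\Delta/2$ of its error under $P_{\bar\mu}$.

**The estimator.** List the zero vector and the vectors $t\bar\mu-\Pi_K(t\bar\mu)$ for rational $t>0$. Let $\hat\theta$ be the first whose error under $P_{\bar\mu}$ is within $\frac12d_{\rm eff}^{-1/8}$ of the infimum over the list.

The error is continuous along the nonzero part of the path. By (9) and Appendix B.2, the infimum is therefore at most $E_\star(P_{\bar\mu})/c_\star$. This also holds for $\bar\mu=0$, where $E_\star=\frac12$. Thus
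$$\mathbb E\,E_{\rm adv}(\hat f)\ge\mathbb E\,E_\star(P_{\bar\mu})-\tfrac12\mathbb E\Delta\ge c_\star\mathbb E\,E_{\rm adv}(\hat\theta)-\mathbb E\Delta-\tfrac12d_{\rm eff}^{-1/8},$$
which proves the inequality of Theorem 4.1.

**Sharpness.** Take $\Gamma=I$ and $\tau=0$, and let $K$ be the ball of radius $z_\star$. Every linear classifier has error at least $\frac12$.

The average $\frac1n\sum_iy_ix_i$ has mean $\sqrt{2/\pi}\,\theta_0/\|\theta_0\|$ and total variance at most $1/\alpha$. Its direction $\hat w$ therefore has expected angle $O(\alpha^{-1/2})$ from $\theta_0$. Comparing with labels generated by $\hat w$, the classifier $\operatorname{sign}(\hat w^\top x-z_\star)$ has expected error $c_\star/2+O(\alpha^{-1/2})$, uniformly in $d$. $\square$

## D UNBOUNDED GAPS

### D.1 Proof of Proposition 5.1

**Upper bound.** Use the coordinates of Appendix A.1 and put $M=\chi^{1/4}$. Let $k_i$ and $\delta_i$ be the semi-axes of $K$ and $K'$. Rescaling $K'$ does not change $E_{\rm AT}(K')$, so assume $M^{-1}\le\delta_i/k_i\le M$. With $k_{d+1}=\infty$, define
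$$R^2=\sum_{i=1}^{d+1}\mathbf e_i^2\min(1,k_i^2).$$

The vector $v_i=\mathbf e_i\min(1,k_i^2)/R$ belongs to $\tilde K$. It has norm at most $1$, and $\mathbf e^\top v=R$. Lemma A.1 gives
$$E_\star\ge4R\int_0^1\phi(2\nu)\bar\Phi(2\nu)\,d\nu=R\big(\tfrac14-\bar\Phi(2)^2\big)\ge0.249\,R.$$

Next take $\theta_i=\mathbf e_i/(1+\delta_i^2)$ for $i\le d$. With $t=1/h_{K'}(\theta)$, we have $t\theta=t\theta_0-\Pi_{K'}(t\theta_0)$. So adversarial training produces this classifier, by Lemma A.3. Separating the cases $k_i\le1$ and $k_i>1$, and using $(1+\delta_i^2)^2\ge4\delta_i^2$, gives
$$\frac{\delta_i^4+k_i^2}{(1+\delta_i^2)^2}\le\Big(1+\frac{M^2}4\Big)\min(1,k_i^2).$$
Hence $S^2:=\|\theta-\mathbf e\|^2+h_K(\theta)^2\le(1+M^2/4)R^2$.

We claim that $E_{\rm adv}(\theta)\le2S$. This is trivial if $S\ge\frac12$. Otherwise $\|\theta\|\ge\frac12$, and the angle $\omega$ to $\mathbf e$ is acute, with $\sin\omega\le\|\theta-\mathbf e\|$. By (1),
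$$E_{\rm adv}(\theta)\le\tfrac12\|\theta-\mathbf e\|+4\phi(0)h_K(\theta)\le2S.$$
Altogether, $E_{\rm AT}(K')\le\sqrt5\,MR\le9ME_\star$.

**Example.** Take $\Sigma_x=\Sigma_\delta=I_2$ and attack semi-axes $(M,1/M)$. Let $\theta_0=(\sin\beta,\cos\beta)$ with $\sin\beta=1/M$.

By Lemma A.3, training returns only nonnegative multiples of $\theta_0$. Since $h_K(\theta_0)\ge1$, each has error at least $\min\{\frac12,2\Phi(1)-1\}=\frac12$. For small $\tau$, the classifier $\operatorname{sign}(x_2)$ has error at most
$$\frac\beta\pi+\frac{2\phi(0)}M+\frac\tau\pi\le\frac{3}{2M}.$$
The ratio is at least $M/3$. $\square$

### D.2 Proof of Proposition 5.2

Use the two-block model of Appendix A.5, with parameters $\beta,r,\sigma$. Let $[x_1]_T$ be $x_1$ clipped to $[-T,T]$, and set
$$f(x)=\operatorname{sign}\big(x_2+[x_1]_T\tan\beta\big).$$
A clean mistake requires $x_2$ to lie in an interval of length $(|x_1|-T)_+\tan\beta$. So we can choose $T$ such that, for all $\beta\le\pi/4$,
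$$E_{\rm gen}(f)\le\phi(0)\tan\beta\ \mathbb E(|G|-T)_+\le\frac{\eta\beta}{2\pi}.$$
No attack changes $f$ when $|x_2|>T\tan\beta+\sigma$. Thus $E_{\rm adv}(f)\le\eta$ for small $\beta$ and $\sigma$, whatever the value of $r$.

Suppose a linear $\theta$ has $E_{\rm gen}(\theta)<E_{\rm gen}(f)/\eta$. Then it is nonzero and lies within angle $\beta/2$ of $\theta_0$, so $|\theta_1|\ge\|\theta\|\sin(\beta/2)$. Its adversarial error is at least $2\Phi(r\sin(\beta/2))-1$, which exceeds $1-\eta$ for large $r$. $\square$
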